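\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Range}{\operatorname{Range}}

\begin{document}
\title[A short convergence proof for RKAS]
{A short convergence proof for the randomized Kaczmarz method with adaptive stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zeng, Han, Su and Xie proved that the randomized Kaczmarz method with adaptive stepsizes converges linearly in expectation on every linear system, consistent or not. We give a short proof with the same convergence factor. The sampled search line always contains an unbiased estimate of the current error, and the method does at least as well as subtracting a fixed fraction of that estimate. The theorem follows by expanding one square, without computing the progress that the method actually makes.
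\end{abstract}

\maketitle

\section{Introduction}

Row-action methods solve a linear system
\begin{equation}\label{system}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
by moving along one row of $A$ at a time. The oldest is the \emph{Kaczmarz} method \cite{Kac37}, whose randomized version converges linearly in expectation when \eqref{system} is consistent \cite{SV09}. For inconsistent systems, it is only guaranteed to approach a neighborhood of the least-squares solution \cite{Nee10}. Linear convergence can be recovered by working with columns, as in randomized coordinate descent \cite{LL10} and the randomized extended Kaczmarz method \cite{ZF13}.

Zeng, Han, Su and Xie \cite{ZHSX23} showed that changing the stepsize is also enough. Their \emph{randomized Kaczmarz method with adaptive stepsizes} (RKAS) minimizes the residual along the sampled row. Their main theorem says that the expected squared distance from $Ax^k$ to $AA^\dagger b$ contracts by the factor $1-\rho$ at each step, where
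\begin{equation}\label{rho}
\rho:=\frac{\sigma_{\min}^4(A)}{\|A\|_2^2\|A\|_F^2}.
\end{equation}
The proof computes the exact decrease in one step and then bounds its average from below. Later analyses of related methods \cite{LST23,ZCHX26} use this pattern too. Can the factor be obtained without computing the decrease?

In this paper we obtain it from a single comparison step. We write the error as a combination of the search directions and subtract a multiple of the one term that was sampled. The ingredients have well-known precedents: sampling a term of a linear combination is Maurey's empirical method \cite{Pis81}, and decomposing the error along the search directions is the basis of subspace correction theory \cite{GO12,JPX25}. Our contribution is to reduce the analysis of RKAS, with its exact constant, to one direct application of these ideas. No convergence result from the literature is used.

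Section 2 fixes the notation and recalls the method. Section 3 contains the proof and a comparison with earlier arguments, and Section 4 concludes.

\section{Preliminaries}

\subsection{Notations}
We assume $A\neq0$. Its $i$-th row, pseudoinverse, column space and smallest nonzero singular value are written $A_{i,:}$, $A^\dagger$, $\Range(A)$ and $\sigma_{\min}(A)$. The symbol $\|\cdot\|_2$ stands for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. Since $\sigma_{\min}(A)\le\|A\|_2\le\|A\|_F$, we have $0<\rho\le1$. Put
$$
p_i:=\frac{\|A_{i,:}\|_2^2}{\|A\|_F^2},\qquad v_i:=AA_{i,:}^\top ,
$$
so that $v_i$ is the $i$-th column of $AA^\top$. A zero row has $p_i=0$ and $v_i=0$, and such indices are left out of all sums. For any other row $v_i\ne0$, because its $i$-th entry is $\|A_{i,:}\|_2^2$.

\subsection{The pseudoinverse solution}
The vector $A^\dagger b$ is the least-squares solution of \eqref{system} of minimum norm. We use the following immediate consequences of the singular value decomposition. The matrix $AA^\dagger$ is the orthogonal projector onto $\Range(A)=\Range(AA^\top)$, and $\|(AA^\top)^\dagger\|_2=\sigma_{\min}^{-2}(A)$.

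\subsection{The RKAS method}
Given $x^0\in\R^n$, RKAS draws independent indices $i_0,i_1,\ldots$ with $\Pr(i_k=i)=p_i$ and sets
\begin{equation}\label{rkas}
x^{k+1}=x^k-\alpha_kA_{i_k,:}^\top,\qquad
\alpha_k=\frac{\langle v_{i_k},Ax^k-b\rangle}{\|v_{i_k}\|_2^2}.
\end{equation}
This is Algorithm 1 of \cite{ZHSX23}, where $x^0=0$ and the residual $Ax^k-b$ is updated recursively. We write $\E_k$ for the expectation conditional on $i_0,\ldots,i_{k-1}$.

\section{A comparison step for RKAS}

\subsection{A geometric interpretation}
The error $u^k:=Ax^k-AA^\dagger b$ is the orthogonal projection of $Ax^k-b$ onto $\Range(A)$. As $v_{i_k}\in\Range(A)$, we may replace $Ax^k-b$ by $u^k$ in \eqref{rkas}. Hence $u^{k+1}=u^k-\alpha_kv_{i_k}$ is orthogonal to $v_{i_k}$, and is therefore the shortest vector on its search line:
\begin{equation}\label{best}
\|u^{k+1}\|_2\le\|u^k-t\,v_{i_k}\|_2\qquad\text{for every }t\in\R.
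\end{equation}
This observation is from \cite[Section 3.1]{ZHSX23}. It allows us to test any stepsize $t$, including one that depends on the unknown solution.

\subsection{Convergence analysis}
The case $x^0=0$ of the next statement is \cite[Theorem 3.1]{ZHSX23}.

\begin{theorem}\label{main}
For every $A\ne0$, $b$ and $x^0$, and every $k\ge0$, the iterates \eqref{rkas} satisfy
$$
\E\left[\|Ax^k-AA^\dagger b\|_2^2\right]\le
\left(1-\frac{\sigma_{\min}^4(A)}{\|A\|_2^2\|A\|_F^2}\right)^k\|Ax^0-AA^\dagger b\|_2^2 .
$$
\end{theorem}

\begin{proof}
Let $y=(AA^\top)^\dagger u^k$. Since $u^k\in\Range(AA^\top)$, we have
\begin{equation}\label{split}
u^k=\sum_i y_iv_i,\qquad \sigma_{\min}^2(A)\|y\|_2\le\|u^k\|_2 .
\end{equation}
Take $t=\rho y_{i_k}/p_{i_k}$ in \eqref{best} and expand the square:
\begin{equation}\label{step}
\E_k\left[\|u^{k+1}\|_2^2\right]
\le\sum_i p_i\Big\|u^k-\frac{\rho y_i}{p_i}v_i\Big\|_2^2
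=(1-2\rho)\|u^k\|_2^2+\rho^2\sum_i\frac{\|v_i\|_2^2}{p_i}\,y_i^2 .
\end{equation}
Because $\|v_i\|_2^2/p_i\le\|A\|_2^2\|A\|_F^2$, the last term is at most $\rho\,\sigma_{\min}^4(A)\|y\|_2^2\le\rho\|u^k\|_2^2$. Thus $\E_k[\|u^{k+1}\|_2^2]\le(1-\rho)\|u^k\|_2^2$. Take expectations and iterate.
\end{proof}

The bound for the iterates \cite[Corollary 3.2 and Remark 3.4]{ZHSX23} follows as in that paper.

\begin{corollary}\label{iterates}
Let $x_*:=A^\dagger b+(I-A^\dagger A)x^0$, which equals $A^\dagger b$ when $x^0=0$. Then
$$
\E\left[\|x^k-x_*\|_2^2\right]\le\sigma_{\min}^{-2}(A)(1-\rho)^k\|Ax^0-AA^\dagger b\|_2^2 .
$$
\end{corollary}

\begin{proof}
The vector $x^0-x_*=A^\dagger(Ax^0-b)$ and all steps lie in $\Range(A^\top)$, and hence so does $x^k-x_*$. Therefore $\sigma_{\min}(A)\|x^k-x_*\|_2\le\|A(x^k-x_*)\|_2=\|u^k\|_2$, and Theorem \ref{main} applies.
\end{proof}

\begin{remark}
The proof explains the constant. The random vector $Z=y_{i_k}v_{i_k}/p_{i_k}$ is a multiple of the sampled direction and satisfies
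$$
\E_k[Z]=u^k,\qquad \E_k\left[\|Z\|_2^2\right]\le\rho^{-1}\|u^k\|_2^2 .
$$
So the step $\rho Z$ has the same mean as, and no larger second moment than, an ideal step that removes the whole error with probability $\rho$ and otherwise does nothing. That ideal step has the factor $1-\rho$.
\end{remark}

\begin{remark}
The tightness noted in \cite[Remark 3.3]{ZHSX23} can be read off as well. Suppose that all nonzero singular values of $A$ equal $\sigma$. Then $y=u^k/\sigma^2$, $\rho=\sigma^2/\|A\|_F^2$ and $\|v_i\|_2=\sigma\|A_{i,:}\|_2$. The comparison stepsize and $\alpha_k$ both equal $(u^k)_{i_k}/\|A_{i_k,:}\|_2^2$. Every inequality in the two proofs is then an equality.
\end{remark}

\subsection{The relationship with earlier proofs}
The proof in \cite{ZHSX23} passes from the orthogonality behind \eqref{best} to the exact decrease $\langle v_{i_k},u^k\rangle^2/\|v_{i_k}\|_2^2$. It averages these quotients, replaces their denominators by upper bounds, recombines the numerators into $\|AA^\top u^k\|_2^2$, and bounds that quantity from below. For related methods, \cite[Theorem 3.13]{LST23} and \cite[Theorem 2.4]{ZCHX26} also begin with the exact decrease, and express the rate through an auxiliary expected matrix. In \eqref{step}, no formula for the decrease and no such matrix appear. The gain is the cross term, which is exactly $2\rho\|u^k\|_2^2$ by the choice of $y$. Only the second moment of the step remains to be estimated.

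Comparing an exact line search with a convenient stepsize is a standard device. Lorenz, Schneppe and Tondji \cite[Theorem 3.12]{LST23} apply it to isotropic random directions, with a stochastic gradient step as the competitor. Their cross term is a squared gradient norm, which still needs a lower bound. Our competitor estimates the error instead of the gradient.

The closest general theory is that of randomized subspace correction. In the language of Griebel and Oswald \cite{GO12}, \eqref{split} is the stability of the splitting of $\Range(A)$ into the lines spanned by the $v_i$. Testing a fraction of the step to the minimizer is familiar from randomized coordinate descent \cite{RT14}. Jiang, Park and Xu \cite[Lemma 3.3]{JPX25} combine this test with a stable decomposition for general convex problems, by way of a generalized additive Schwarz lemma. The proof above can be viewed as a direct quadratic form of that argument, in which \eqref{best} replaces the abstract framework.

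\section{Concluding remarks}

The convergence theorem for RKAS follows from the minimality \eqref{best}, the decomposition \eqref{split} and the expansion \eqref{step}. The original proof is already elementary, and ours uses the same two spectral quantities. The simplification is therefore modest: it removes the computation and estimation of the exact decrease, at the price of introducing the vector $y$. The algorithm and its convergence factor are unchanged, so we refer to \cite{ZHSX23} for numerical experiments.

\end{document}
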